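\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\boldsymbol{\delta}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof that Linearized LoRA Training\\ Has No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang, Lee, and Ryu showed that low-rank adaptation (LoRA) of a linearized network with $K$ outputs and $N$ data points has no spurious local minima, provided that the rank satisfies $r(r+1)/2>KN$ and the loss is generically perturbed. Earlier proofs of such results rest on the dimension formula for symmetric matrices of a given rank. We prove the full theorem in under a page, without that formula and without manifolds, algebraic varieties, or Sard's theorem. A one-line identity, obtained by subtracting the stationarity equations of two perturbations, takes their place. The existence of a low-rank solution, which previously had a separate proof, follows by taking a limit.
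\end{abstract}

\section{Introduction}

A large pre-trained model is usually adapted to a new task by training a small number of parameters. In low-rank adaptation (LoRA) \citep{hu}, a weight matrix $W_0\in\R^{m\times n}$ is replaced by
\[
W_0+\bu\bv^\intercal,\qquad \bu\in\R^{m\times r},\quad \bv\in\R^{n\times r},
\]
and only the two factors are trained. The training problem is non-convex even in the neural tangent kernel (NTK) regime, where the network is linearized in its weights. The main theorem of \citet[Theorem~4.1]{jang} says that this non-convexity is generically harmless. With $K$ outputs, $N$ data points, and $\frac{r(r+1)}{2}>KN$, almost every positive semi-definite perturbation of the weight decay makes all second-order stationary points globally optimal.

The hard part is to exclude stationary points whose factors have full rank. Jang et al.\ sort symmetric matrices by nullity, quote the fact that each class is a smooth manifold of known dimension, and use Sard's theorem to show that the sum of such a manifold and a small subspace has measure zero. The threshold $\frac{r(r+1)}{2}$ enters through the quoted dimension.

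\paragraph{Contribution.}
We exclude full-rank stationary points by a direct comparison. Stationarity has the form $(C+A)Q=0$, where $Q$ stacks the factors, $C$ contains the perturbation, and $A$ lies in a fixed space of dimension at most $KN$. Take two solutions, normalized so that $Q$ and $Q'$ both begin with an $r\times r$ identity matrix. If $C$ and $C'$ differ only in their leading $r\times r$ blocks $H$ and $H'$, then
\[
H-H'=Q'^\intercal(A'-A)\,Q.
\]
So for bounded $Q$, the $\frac{r(r+1)}{2}$ free entries of $H$ are a Lipschitz function of $KN$ numbers, and such blocks fill no volume. Beyond linear algebra and calculus, the resulting proof uses only Fubini's theorem. The theorem and the reduction to rank deficiency are known. This proof of rank deficiency is, to our knowledge, new.

\subsection{Prior works}

\paragraph{Theory of LoRA.}
\citet{malladi} gave experimental evidence that prompt-based fine-tuning often stays in the NTK regime. In that regime, \citet{jang} proved the theorem studied here, the existence of low-rank solutions, and a generalization bound that we do not revisit. \citet{kim} and \citet{mcrae} study the factorized landscape under restricted strong convexity and smoothness, which we do not assume.

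\paragraph{Low-rank factorization.}
The rank threshold originates with \citet{barvinok} and \citet{pataki}. The principle that rank-deficient local minima, or second-order stationary points, are globally optimal was developed by \citet{burer}, \citet{bach}, \citet{journee}, and \citet{haeffele}. We include its standard short proof; see also \citet[Lemma~1]{bhojanapalli} and \citet[Lemma~1]{cifuentes}.

\paragraph{Generic rank deficiency.}
\citet[Lemma~9]{boumal} proved rank deficiency for generic costs in smooth semi-definite programs by counting dimensions. Their argument was adapted to unconstrained losses by \citet{bhojanapalli} and \citet{du}, and to LoRA by \citet{jang} and \citet{nguyenchi}. The shortest version we know is that of \citet[Theorems~1 and~2]{cifuentes}, who works with algebraic sets. Like Jang et al., he takes the dimension formula from \citet[Proposition~2.1]{helmke}.

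Two ingredients of our argument are familiar from other uses. Covering the space of multipliers by small sets appears in the smoothed analyses of \citet{bhojanapalli} and \citet{moitra}, where it is combined with random matrix estimates and with volume bounds for tubes around varieties, respectively. Multiplying a difference of two symmetric matrices by an eigenvector of each is a standard device in eigenvalue perturbation theory.

\subsection{Organization}
Section~\ref{s:setting} sets up the problem. Section~\ref{s:main} states and proves the main theorem and compares the proof with earlier ones. Section~\ref{s:existence} deduces that the unperturbed problem has a low-rank solution.

\section{Problem setting and preliminaries}\label{s:setting}

\paragraph{Matrix notation.}
We write $\Sym^d$ for the real symmetric $d\times d$ matrices and $\Sym^d_+$ for the positive semi-definite ones. The inner product is $\langle A,B\rangle=\tr(A^\intercal B)$. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$. Measure means Lebesgue measure in the entries on and above the diagonal.

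\paragraph{Linearized loss.}
Given data $\{(X_i,Y_i)\}_{i=1}^N$, the empirical risk of an update $\bd\in\R^{m\times n}$ in the NTK regime is
\[
\hat L(\bd)=\frac1N\sum_{i=1}^N
\ell\Big(f_0(X_i)+\big(\langle G_{ij},\bd\rangle\big)_{j=1}^K,\;Y_i\Big).
\]
Here $f_0(X_i)\in\R^K$ is the pre-trained output and $G_{ij}\in\R^{m\times n}$ is the gradient of its $j$-th coordinate with respect to the weights. As in \citet{jang}, the loss $\ell$ is non-negative, and it is convex and twice differentiable in its first argument. We allow arbitrary $G_{ij}$. This covers their formulation for several layers, in which the factors are stacked and the $G_{ij}$ are block diagonal.

\paragraph{Perturbed LoRA loss.}
Let $d=m+n$. For a rank $r\ge1$, weight decay $\lambda\ge0$, and perturbation $P\in\Sym^d$, define
\[
\hat L_{\lambda,P}(Q)=\hat L(\bu\bv^\intercal)+\frac\lambda2\|\bu\|_F^2+\frac\lambda2\|\bv\|_F^2+\langle P,QQ^\intercal\rangle,
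\qquad
Q=\begin{bmatrix}\bu\\ \bv\end{bmatrix}\in\R^{d\times r}.
\]

\paragraph{The loss is a convex function of $QQ^\intercal$.}
Let $\bar Z$ denote the upper right $m\times n$ block of $Z\in\Sym^d$. Then $\hat L_{\lambda,P}(Q)=F(QQ^\intercal)$, where
\[
F(Z)=\hat L(\bar Z)+\langle C,Z\rangle,\qquad C=\tfrac\lambda2I+P.
\]
The function $F$ is convex and twice differentiable on $\Sym^d$. By the chain rule, for every $Z$,
\begin{equation}\label{eq:grad}
\nabla F(Z)\in C+\cV,\qquad
\cV=\operatorname{span}\left\{\begin{bmatrix}0&G_{ij}\\ G_{ij}^\intercal&0\end{bmatrix}\right\}_{i,j}.
\end{equation}
The space $\cV$ does not depend on $P$, and $\dim\cV\le KN$.

\paragraph{Weight decay and the nuclear norm.}
Regularized full fine-tuning minimizes $\hat L_\lambda(\bd)=\hat L(\bd)+\lambda\|\bd\|_*$. Two standard facts \citep{recht} relate it to LoRA; the main theorem uses neither. First, the triangle inequality over the columns $u_k,v_k$ of the factors gives
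\begin{equation}\label{eq:nuc}
\|\bu\bv^\intercal\|_*\le\sum_k\|u_k\|\,\|v_k\|\le\tfrac12\|Q\|_F^2 .
\end{equation}
Second, a compact singular value decomposition $\bd=U\Sigma V^\intercal$ gives
\begin{equation}\label{eq:lift}
Z_{\bd}=\begin{bmatrix}U\\V\end{bmatrix}\Sigma\begin{bmatrix}U\\V\end{bmatrix}^\intercal\in\Sym^d_+,
\qquad \bar Z_{\bd}=\bd,\qquad \tr Z_{\bd}=2\|\bd\|_* .
\end{equation}

\paragraph{Second-order stationary points.}
A \emph{second-order stationary point} (SOSP) is a point with zero gradient and positive semi-definite Hessian. Every local minimum of a twice differentiable function is an SOSP.

\section{SOSPs of LoRA are global minima}\label{s:main}

This section proves the theorem of Jang et al.\ in the following form.

\begin{theorem}\label{thm:main}
Let $\lambda\ge0$ and $\frac{r(r+1)}2>KN$. For almost every $P\in\Sym^d$, every SOSP $Q$ of $\hat L_{\lambda,P}$ is a global minimizer of $\hat L_{\lambda,P}$. Moreover, $\rank Q<r$ and $QQ^\intercal$ minimizes $F$ over $\Sym^d_+$.
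\end{theorem}

Restricting to $P\in\Sym^d_+$ gives Theorem~4.1 of \citet{jang}. Their assumption that $\hat L_\lambda$ attains its minimum is not needed. When it does hold, a small perturbation costs little in the unperturbed objective.

\begin{corollary}\label{cor:approx}
In the setting of Theorem~\ref{thm:main}, let $\bd^\star$ minimize $\hat L_\lambda$. For almost every $P\in\Sym^d_+$, every SOSP $(\bu,\bv)$ of $\hat L_{\lambda,P}$ satisfies
\[
\hat L_\lambda(\bu\bv^\intercal)\le \hat L_\lambda(\bd^\star)+2\|P\|_2\|\bd^\star\|_* .
\]
\end{corollary}

Since $\|P\|_2\le\|P\|_F$, this contains their Corollary~4.2.

\subsection{Proofs}

We need one lemma. Its statement is implicit in \citet{boumal}, and its proof is the new step.

\begin{lemma}\label{lem:generic}
Let $\cV\subseteq\Sym^d$ be a linear subspace of dimension $p<q=\frac{r(r+1)}2$. For almost every $C\in\Sym^d$, the equation $(C+A)Q=0$ has no solution with $A\in\cV$ and $Q\in\R^{d\times r}$ of rank $r$.
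\end{lemma}

\begin{proof}
In any such solution, some $r$ rows of $Q$ form an invertible matrix. Multiplying $Q$ on the right by its inverse, we may assume that these rows form $I_r$. There are countably many choices of the rows and of an integer $R$ bounding the norms of $A$ and $Q$. So, after renumbering coordinates, it suffices to show that
\[
E=\left\{C\in\Sym^d:\ (C+A)Q=0\text{ for some }A\in\cV,\ Q=\begin{bmatrix}I_r\\ \ast\end{bmatrix}
\text{ with }\|A\|_F,\|Q\|_F\le R\right\}
\]
has measure zero. This set is closed, because the witnesses $(A,Q)$ range over a compact set.

Fix all entries outside the leading $r\times r$ block. Let $C,C'\in E$ have these entries, with leading blocks $H,H'\in\Sym^r$ and witnesses $(A,Q)$, $(A',Q')$. We have $(C+A)Q=0$ and, by symmetry, $Q'^\intercal(C'+A')=0$. Hence
\begin{equation}\label{eq:key}
H-H'=Q'^\intercal(C-C')\,Q=Q'^\intercal(A'-A)\,Q,
\end{equation}
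and so $\|H-H'\|_F\le R^2\|A-A'\|_F$.

Cover the ball of radius $R$ in $\cV$ by $O(\eta^{-p})$ sets of diameter at most $\eta$. The blocks $H$ having a witness $A$ in a given set are within $R^2\eta$ of one another, so they lie in a ball of volume $O(\eta^{q})$ in $\Sym^r\cong\R^q$. The total volume is $O(\eta^{q-p})$, which tends to $0$ with $\eta$. Thus every slice of $E$ has measure zero, and by Fubini's theorem so does $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:generic} to the space $\cV$ in \eqref{eq:grad}. Its conclusion holds for $C=\frac\lambda2I+P$ for almost every $P$. Fix such a $P$, let $Q$ be an SOSP, and put $M=\nabla F(QQ^\intercal)\in C+\cV$. The gradient of $\hat L_{\lambda,P}$ at $Q$ is $2MQ$. Thus $MQ=0$, and the lemma gives $\rank Q<r$.

Choose a unit vector $z\in\R^r$ with $Qz=0$. For every $w\in\R^d$,
\[
\hat L_{\lambda,P}(Q+t\,wz^\intercal)=F(QQ^\intercal+t^2ww^\intercal)=F(QQ^\intercal)+t^2\,w^\intercal Mw+o(t^2).
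\]
The second-order condition gives $w^\intercal Mw\ge0$, so $M\succeq0$. By convexity and $MQ=0$, every $Z\in\Sym^d_+$ satisfies
\[
F(Z)-F(QQ^\intercal)\ \ge\ \langle M,Z-QQ^\intercal\rangle=\langle M,Z\rangle\ \ge\ 0 .
\]
Taking $Z=\tilde Q\tilde Q^\intercal$ gives $\hat L_{\lambda,P}(\tilde Q)\ge\hat L_{\lambda,P}(Q)$ for all $\tilde Q\in\R^{d\times r}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Using \eqref{eq:nuc}, Theorem~\ref{thm:main}, and \eqref{eq:lift} in turn,
\begin{equation}\label{eq:chain}
\hat L_\lambda(\bu\bv^\intercal)+\langle P,QQ^\intercal\rangle
\le F(QQ^\intercal)\le F(Z_{\bd^\star})
\le\hat L_\lambda(\bd^\star)+2\|P\|_2\|\bd^\star\|_* .
\end{equation}
The claim follows because $\langle P,QQ^\intercal\rangle\ge0$.
\end{proof}

\paragraph{Illustration of Lemma~\ref{lem:generic}.}
Take $d=3$, $r=2$, and the two-dimensional space $\cV$ for which
\[
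C+A=\begin{bmatrix}H&b+a\\ (b+a)^\intercal&c\end{bmatrix},\qquad a\in\R^2 .
\]
Fix $b\in\R^2$ and $c>0$. A solution $Q$ of rank $2$ exists exactly when $H=(b+a)(b+a)^\intercal/c$ for some $a$. These blocks form the surface of a cone in the three-dimensional space $\Sym^2$, which has volume zero. If we add $\operatorname{diag}(1,1,0)$ to $\cV$, the surface can slide along $I_2$ and sweeps out all of $\Sym^2$. So the lemma can fail when $p=q$.

\paragraph{Comparison with earlier proofs.}
The earlier proofs place the exceptional matrices $C$ in the sum $\{M\in\Sym^d:\rank M\le d-r\}+\cV$, and then need two facts.
\begin{enumerate}
\item[(a)] The symmetric matrices of nullity $s$ form a set of codimension $\frac{s(s+1)}2$.
\item[(b)] Adding a subspace of dimension less than this codimension gives a set of measure zero.
\end{enumerate}
Both \citet{jang} and \citet{cifuentes} quote (a). The former prove (b) with Sard's theorem, and the latter obtains it from the dimension theory of algebraic sets. The proof of Lemma~\ref{lem:generic} replaces both facts together with their proofs.

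The closest relative of \eqref{eq:key} is the Schur complement chart commonly used to prove (a). For each exact nullity, that argument finds an invertible principal submatrix, expresses the complementary block as a rational function of the other entries, and counts the parameters. Identity \eqref{eq:key} needs no invertible submatrix of $C+A$, so it handles all nullities $s\ge r$ at once. The low-rank matrices are never parametrized, and their dimension is never computed. The threshold $\frac{r(r+1)}2$ appears as the number of free entries of $H$.

\section{A low-rank solution follows by taking a limit}\label{s:existence}

\citet[Theorem~3.1]{jang} obtain a low-rank solution of full fine-tuning by a separate rank-reduction argument in the manner of \citet{barvinok} and \citet{pataki}. We have not used that result, and we can now recover it by letting the perturbation vanish.

\begin{theorem}\label{thm:existence}
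Let $\lambda\ge0$. If $\hat L_\lambda$ has a minimizer, then it has one whose rank $s$ satisfies $\frac{s(s+1)}2\le KN$.
\end{theorem}

\begin{proof}
Let $\bd^\star$ be a minimizer, and let $r$ be the least positive integer with $\frac{r(r+1)}2>KN$. For $\varepsilon>0$, the set $\{P:\varepsilon I\prec P\prec2\varepsilon I\}$ is open and nonempty, so it contains a $P$ for which Theorem~\ref{thm:main} holds. Since $\ell\ge0$, we have $\hat L_{\lambda,P}(Q)\ge\varepsilon\|Q\|_F^2$. Hence $\hat L_{\lambda,P}$ has a minimizer $Q_\varepsilon$, with blocks $\bu_\varepsilon$ and $\bv_\varepsilon$. It is an SOSP, so $\rank Q_\varepsilon\le r-1$, and \eqref{eq:chain} gives
\[
\big(\hat L_\lambda(\bu_\varepsilon\bv_\varepsilon^\intercal)-\hat L_\lambda(\bd^\star)\big)+\varepsilon\|Q_\varepsilon\|_F^2\le4\varepsilon\|\bd^\star\|_* .
\]
Both terms on the left are non-negative. Therefore $\|Q_\varepsilon\|_F^2\le4\|\bd^\star\|_*$, and $\hat L_\lambda(\bu_\varepsilon\bv_\varepsilon^\intercal)\to\hat L_\lambda(\bd^\star)$ as $\varepsilon\to0$. Along a subsequence, $\bu_\varepsilon\bv_\varepsilon^\intercal$ converges to a minimizer of $\hat L_\lambda$ of rank $s\le r-1$. The choice of $r$ gives $\frac{s(s+1)}2\le KN$.
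\end{proof}

\section{Conclusion}

The absence of spurious local minima for generically perturbed LoRA in the NTK regime follows from identity \eqref{eq:key}, a volume estimate, and convexity. The approximation guarantee and the existence of low-rank solutions are short consequences. A natural next step is to apply \eqref{eq:key} to approximate stationary points, where it may offer an elementary substitute for the tube-volume bounds used by \citet{moitra}.

\end{document}
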